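# Alternating Brackets: Exact-Budget Soft Top-$k$ in Linear Time with an Optimal Number of Kernel Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

An exact-budget soft top-$k$ mask is obtained by applying a distribution function, the kernel, to $n$ scores and shifting a threshold until the total mass equals $k$. Fast LapSum (Antczak et al., 2026) finds this mask in expected linear time for the Laplace kernel, under four hypotheses on the sampler, the scores and the budget. We remove the hypotheses and the restriction to one kernel. For black-box kernels with a polynomial modulus of continuity and polynomial tails, our solver returns, on every input and in expected time $O(n)$, a mask of mass exactly $k$ with certified $\ell_1$ error $n^{-C}$, for any fixed $C$. For the Laplace kernel the output is exact, and the middle set shrinks from $O(n^{2/3})$ to $O(1)$ under just one of the four hypotheses. We also determine the optimal leading constant. Put $x_P=P/3+(1-(-1/2)^P)/9$. For $x_{P-1}<C<x_P$, error $n^{-C}$ with a shared black-box kernel takes $(P+o(1))n$ expected kernel evaluations, and no adaptive randomized algorithm can use fewer. Deterministic algorithms need $\Theta(n\log n)$.

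## 1 Introduction

Learned pruning and routing call a selection operator at every training step, often on millions of scores. A standard differentiable choice takes scores $r\in\mathbb R^n$, a budget $k\in(0,n)$ and a temperature $t>0$, and returns

$$
p_i^*=\sigma\Big(\frac{r_i-b^*}{t}\Big),\qquad \sum_{i=1}^n p_i^*=k. \tag{1}
$$

Here $\sigma$ is a continuous distribution function. The Laplace kernel gives LapSum (Struski et al., 2025), the logistic kernel gives entropic top-$k$ (Amos et al., 2019; Xie et al., 2020), and the uniform kernel gives projection onto the capped simplex. Bisection on $b^*$ works for all of them, but it spends $n$ kernel evaluations per bit.

Antczak et al. (2026, Proposition 3) bracket the Laplace threshold between two order statistics of a noised sample and sort only the scores inside the bracket. They prove expected time $O(n)$ and an expected middle set of size $O(n^{2/3})$ under four hypotheses:

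- (H1) the samples are i.i.d.;
- (H2) the density of the noised scores is bounded below near $b^*$;
- (H3) each interval $I$ near $b^*$ contains $O(n|I|+1)$ scores;
- (H4) $k/n$ is bounded away from $0$ and $1$.

The limitations they list include the dependence on the Laplace kernel, small budgets and heavy ties.

We change the bracketing step in two ways. Each coordinate is sampled in proportion to the remaining uncertainty in its mask value, and the two ends of the bracket are renewed in turn. The first change makes the analysis independent of the scores and of the shape of the kernel. The second makes the number of evaluations optimal.

Our contributions are the following.

- **Linear time for general kernels and all inputs.** The budget is met exactly and any inverse-polynomial accuracy is certified in expected time $O(n)$. Each score may have its own kernel (Theorem 1).
- **Exact LapSum without (H1)–(H4).** Expected linear time and a constant expected number of passes hold on every input. Under (H3) alone, the middle set has size $O(1)$ and the working memory is $O(n^\theta)$ for any fixed $\theta>0$ (Theorem 2).
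- **Matching lower bounds.** For every number $P$ of evaluations per score, our error exponent is the best possible, even against adaptive algorithms with almost $n$ extra evaluations (Theorem 3). Linear cost is impossible without randomness (Proposition 5).

## 2 Related Work

**Solving the Budget Equation.** Struski et al. (2025) define (1) for general symmetric positive densities and solve the Laplace case in $O(n\log n)$ time. Antczak et al. (2026) is the closest work, and we take from it the pattern of sampling, certifying and retrying. For other kernels, normalization thresholds are usually found by iterative root finding (Amos et al., 2019), sometimes started from a histogram (Gonçalves et al., 2026).

**Selection and Breakpoint Search.** Sampled brackets go back to Floyd and Rivest (1975), and Prof-K (Dziarmaga et al., 2026) is a recent version for hard top-$k$. Median-based breakpoint search (Blum et al., 1973; Brucker, 1984) solves piecewise linear budget equations in linear time. It adapts directly to the Laplace kernel, using linear working memory and logarithmically many stages. We use it as a last step and do not claim it as new. It needs closed-form tail sums, which a general kernel lacks.

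**Sampling for Finite Sums.** Our estimator is that of Horvitz and Thompson (1952), applied to differences from a stored reference as in SVRG (Johnson and Zhang, 2013). He et al. (2021) study adaptive importance sampling for stochastic root finding. Hannah et al. (2018) reach inverse-polynomial accuracy with $O(n)$ gradients for smooth, strongly convex sums of condition number $n^{1-\Omega(1)}$. They prove optimality up to constants among oblivious methods. Equation (1) is the optimality condition of a one-dimensional convex sum, but its condition number is unbounded. For nonsmooth sums, the bound of Dong et al. (2022) is $O(n\log(n/\varepsilon))$ in one dimension. We know of no earlier determination of the leading constant for (1).

## 3 Background: Soft Top-$k$ with a General Kernel

We allow one kernel per score and write

$$
f_i(b)=\sigma_i\Big(\frac{r_i-b}{t}\Big),\qquad \Psi(b)=\sum_{i=1}^n f_i(b).
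$$

The kernel is *shared* if all $\sigma_i$ are equal, as in (1). Each $f_i$ is continuous and nonincreasing, with $f_i(-\infty)=1$ and $f_i(+\infty)=0$. Hence $\Psi(b^*)=k$ has a solution, and the mask $p^*=f(b^*)$ does not depend on which solution is chosen. The *error* of an output $p$ is $\|p-p^*\|_1$.

**Cost model.** We count real arithmetic, comparisons, elementary functions and uniform random numbers at unit cost. A *query*, or kernel evaluation, returns one value $\sigma_i(u)$ and also has unit cost.

**Regular kernels.** Any solver needs some quantitative form of continuity. Call $\sigma$ *$A$-regular* if, for every $\eta\in(0,1]$ and $D=(n/\eta)^A$,

$$
\sigma(-D)\le\eta,\qquad \sigma(D)\ge1-\eta,\qquad \sigma(u+1/D)-\sigma(u)\le\eta\quad\text{for all }u. \tag{2}
$$

The standard Laplace, logistic, Gaussian, Gumbel, Cauchy and uniform kernels are $1$-regular. Every fixed Hölder-continuous kernel with a finite moment of some positive order is $A$-regular for some $A$. Condition (2) places no restriction on $r$, $k$ or $t$.

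## 4 Alternating Brackets: Solving the Budget Equation

### 4.1 Envelopes of the Mask

An *envelope* is a pair $L,U\in[0,1]^n$ with $L\le p^*\le U$ coordinatewise. Its *slacks*

$$
\Delta_L=k-\sum_iL_i,\qquad \Delta_U=\sum_iU_i-k
$$

are computable, and they equal the errors of $L$ and $U$. From an envelope we output

$$
p=L+\frac{\Delta_L}{\Delta_L+\Delta_U}(U-L), \tag{3}
$$

with $p=L$ if both slacks vanish. Then $\sum_ip_i=k$, $\|p-L\|_1=\Delta_L$ and $\|p-U\|_1=\Delta_U$. The triangle inequality gives

$$
\|p-p^*\|_1\le2\min(\Delta_L,\Delta_U). \tag{4}
$$

### 4.2 Renewing One Side at a Time

Suppose that $\Delta_L$ is the smaller slack, and sample about $K$ coordinates with probabilities proportional to $U_i-L_i$. Appendix A shows that the sample estimates the mass above $L$, near the root, with standard deviation of order $\sqrt{\Delta_L\Delta_U/K}$. One evaluation per score then produces and certifies a new $U$ with a slack of that order. In the next round the two sides exchange roles.

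On a logarithmic scale this is the recurrence

$$
x_{-1}=x_0=0,\quad x_j=\frac{1+x_{j-1}+x_{j-2}}2,\qquad\text{so that}\qquad x_j=\frac j3+\frac{1-(-1/2)^j}9. \tag{5}
$$

The values $x_1,x_2,\dots$ are $\frac12,\frac34,\frac98,\frac{23}{16},\frac{57}{32},\dots$. The increments $d_j=x_j-x_{j-1}$ satisfy $d_j=(1-d_{j-1})/2$, so they lie in $[\frac14,\frac12]$ for $j\ge1$. Alternation gains an exponent of $1/3$ per evaluation in the long run. Renewing both sides together would gain $1/4$.

### 4.3 Guarantees

Logarithmic factors and $O(\cdot)$ constants below depend only on the parameters declared fixed.

**Theorem 1 (Linear time for regular kernels).** *Fix an integer $P\ge1$ and $A\ge1$. There is a randomized algorithm that, for all scores, budgets, temperatures and $A$-regular kernels, runs in expected time $O(n)$ and makes at most $(P+o(1))n$ queries in expectation. Its output $p\in[0,1]^n$ always satisfies $\sum_ip_i=k$ and*

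$$
\|p-p^*\|_1\le n^{1-x_P}(\log n)^{O(1)}.
$$

*If the kernel is shared and the scores are sorted, the same cost gives error at most $n^{-x_P}(\log n)^{O(1)}$.*

Since $x_P\ge P/3$, any error $n^{-C}$ is reached in expected linear time without sorting. The sampler needs only pairwise independence, and two random numbers per attempt suffice. The proof is in Appendix A.

**Theorem 2 (Exact LapSum on every input).** *Fix $\theta\in(0,1)$ and $C>0$, and let $\sigma$ be the Laplace kernel. Let $m$ be the number of scores within distance $tn^{-C}$ of $b^*$, counted as one if they are all equal. For all $r,k,t$, the exact threshold can be computed from read-only input in expected time $O(n)$. The computation uses $O(1)$ passes and $O(n^\theta+m)$ working memory in expectation, and it stores a middle set of at most $m$ values.*

Under (H3) at a fixed temperature, $C=1$ gives $m=O(1)$. If distinct scores differ by more than $2tn^{-C}$, then $m\le1$, however many ties there are. The proof is in Appendix B.

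**The backward pass.** For the logistic and Cauchy kernels, $\sigma'=\omega\circ\sigma$ with $\omega(p)=p(1-p)$ and $\omega(p)=\sin^2(\pi p)/\pi$, respectively. Both are $1$-Lipschitz. The vector–Jacobian product of (1) is $\phi\odot(g-\mu)$, where $\phi=\omega(p^*)/t$ and $\mu=\langle g,\phi\rangle/\|\phi\|_1$. Let $\tilde\phi,\tilde\mu$ be computed from $p$ instead, with $\tilde\mu=0$ if $\tilde\phi=0$. Then $\|\tilde\phi\|_1(\tilde\mu-\mu)=\langle g-\mu,\tilde\phi-\phi\rangle$. The two products therefore differ in $\ell_1$ by at most $4\|g\|_\infty\|p-p^*\|_1/t$.

## 5 Cost: The Number of Evaluations Is Optimal

The next theorem puts no restriction on memory, on computation between queries, or on the order of the queries.

**Theorem 3 (Randomized lower bound).** *Fix an integer $P\ge0$ and $\gamma\in(0,1)$. For every randomized algorithm making at most $(P+1-\gamma)n$ queries, there is an instance with $(P+2)$-regular kernels on which, with probability $1-o(1)$, its error is at least*

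$$
n^{1-x_P}(\log n)^{-O(1)}.
$$

*For a shared $(P+2)$-regular kernel and sorted scores, the same holds with error at least $n^{-x_P}(\log n)^{-O(1)}$. Both statements remain true if queries also return right derivatives.*

The intuition is as follows. The hard kernels are nearly linear, with small steep ramps hidden at several scales. Suppose that the two queries to a kernel nearest to the root lie at distances $\delta'\le\delta''$. A ramp of height about $\delta''$ can then lie between the nearer query and the root with probability about $\delta'/\delta''$. Summing over $n$ kernels leaves the root uncertain by about $\sqrt{\delta'\delta''/n}$, which is recurrence (5) again. Appendix C gives the proof for adaptive algorithms.

**Corollary 4 (The leading constant).** *Fix $P\ge1$, $x_{P-1}<C<x_P$ and $A\ge P+1$. Among randomized algorithms that always achieve error $n^{-C}$ for shared $A$-regular kernels, the least worst-case expected number of queries is $(P+o(1))n$. The same holds for error $n^{1-C}$ with one kernel per score. Here $3C-\frac12<P<3C+1$.*

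*Proof.* Sorting makes no queries, so Theorem 1 gives the upper bound. Suppose that $(P-2\gamma)n$ expected queries sufficed. By Markov's inequality, the algorithm would stop within $(P-\gamma)n$ queries with probability at least $\gamma/P$ on every instance. Truncating it there contradicts Theorem 3 for $P-1$. The last claim follows from $j/3\le x_j\le j/3+1/6$ for $j\ge0$. ∎

For example, error $1/n$ with a shared kernel costs $(3+o(1))n$ evaluations, and error $1/n^2$ costs $(6+o(1))n$.

**Proposition 5 (Deterministic lower bound).** *Let $n\ge4$. A deterministic algorithm making at most $Q$ queries has error at least $\frac1{48}\,8^{-Q/\lfloor n/4\rfloor}$ on some instance with a shared $1$-regular kernel.*

Error $n^{-C}$ thus needs $\Omega(n\log n)$ deterministic queries, and bisection matches this (Lemma 6). Hard top-$k$, by contrast, has a deterministic linear-time algorithm. The proof is in Appendix D.

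## 6 Conclusion

Sampled bracketing gives linear-time, exact-budget soft top-$k$ without assumptions on the scores and without a closed form for the kernel. Alternating the two sides of the bracket attains the best possible error exponent for every fixed number of evaluations per score.

### 6.1 Limitations

For a general kernel the mass is exact but the mask is approximate, and Theorem 3 shows that this is unavoidable with $O(n)$ queries. The lower bounds concern black-box kernels and do not apply to one known kernel. Theorem 2 uses more passes than Fast LapSum, and its memory can be linear when many distinct scores crowd within $tn^{-C}$ of the threshold. Our sampler is weighted, so we prove nothing about the fixed-stride sampler deployed in Fast LapSum. The analysis is asymptotic and assumes exact arithmetic, and we report no experiments.

# Appendix

Asymptotic statements are proved for sufficiently large $n$.

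## A The Alternating Solver: Sampler, Certificate, and Runtime

### A.1 Solving a Sampled Equation

The first lemma removes any dependence on the range of the scores.

**Lemma 6 (Root search).** *Let $G(b)=\sum_{i\in S}c_i\psi_i(f_i(b))$, where $c_i>0$ and each $\psi_i$ is nondecreasing, $1$-Lipschitz and computable in constant time. Let $G(+\infty)<T<G(-\infty)$ and $\eta\in(0,1]$. For $A$-regular kernels, a point $b$ with $|G(b)-T|\le\eta\sum_{i\in S}c_i$ can be found deterministically in time $O(A|S|\log(n/\eta))$.*

*Proof.* Take $D$ from (2). Sort the endpoints of the windows $[r_i-tD,r_i+tD]$, $i\in S$, and append $\pm\infty$. Binary search finds consecutive points $y\le y'$ with $G(y)\ge T\ge G(y')$. At least one of them is finite.

If $y'-y>2tD$, then $(y,y')$ contains no window endpoint and is too long to lie inside a window. It is therefore disjoint from all windows. By (2), each $f_i$ with $i\in S$ varies by at most $\eta$ on it.

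Otherwise, $O(\log D)$ bisection steps shorten the interval to length $t/D$, and (2) gives the same bound on the variation. In both cases we return a finite endpoint. The total cost is one sort and $O(\log(nD))$ evaluations of $G$. ∎

### A.2 The Algorithm

The parameters are a sample size $K\le n$, a rate $\rho$ with $1\le\rho\le K/256$, and an envelope whose slacks are at most $E_0\in[1,n]$. Put $E_j=E_0\rho^{-x_j}$ for $j\ge-1$. By (5), for $j\ge1$,

$$
E_j^2=E_{j-1}E_{j-2}/\rho,\qquad E_j\le E_{j-1}\le E_{j-2}. \tag{6}
$$

> **Algorithm 1.** Run rounds $j=1,\dots,P$ and return (3). An odd round renews $U$ as follows.
>
> 1. If $\Delta_U\le E_j$, end the round.
> 2. Put $\lambda=2E_{j-2}/K$, $w_i=U_i-L_i$ and $\pi_i=\min(1,\,w_i/\lambda+1/n)$.
> 3. Draw independent uniform $\xi,\xi'\in[0,1)$, and let $S=\{i:(\xi+i\xi')\bmod1<\pi_i\}$.
> 4. Let $g_i(b)$ be $f_i(b)$ clipped to $[L_i,U_i]$. Put $\hat V(b)=\sum_{i\in S}(g_i(b)-L_i)/\pi_i$ and $T=\Delta_L+E_j/2$.
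> 5. If $\hat V(-\infty)\le T$, return to step 3. Otherwise find $b$ with $|\hat V(b)-T|\le E_j/4$.
> 6. Evaluate all $g_i(b)$. If $k\le\sum_ig_i(b)\le k+E_j$, set $U\gets g(b)$. Otherwise return to step 3.
>
> An even round renews $L$. It applies these steps to the functions $1-f_i(-b)$, the budget $n-k$ and the envelope $(1-U,1-L)$.

The reflected instance has scores $-r_i$ and kernels $1-\sigma_i(-u)$, which are again $A$-regular. Step 5 uses Lemma 6 with $\eta=E_j/(4n^2)$. This suffices because $\sum_{i\in S}1/\pi_i\le n^2$.

Step 3 is two-point sampling (Chor and Goldreich, 1989). The variable $(\xi+i\xi')\bmod1$ is uniform and independent of $\xi'$, and $(i'-i)\xi'\bmod1$ is uniform for $i'\ne i$. The events $\{i\in S\}$ are therefore pairwise independent, with probabilities $\pi_i$.

**Lemma 7 (One round).** *Suppose that an odd round $j$ starts from an envelope with $\Delta_L\le E_{j-1}$ and $\Delta_U\le E_{j-2}$. Then it ends with an envelope with $\Delta_U\le E_j$. Each attempt has $\mathbb E|S|\le K+1$ and succeeds with probability at least $1-128\rho/K$.*

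*Proof.* The vector $g(b)$ is coordinatewise nonincreasing in $b$, and $g(b^*)=p^*$. Thus either $g(b)\ge p^*$ or $g(b)\le p^*$. If $\sum_ig_i(b)\ge k$, the second case forces equality. So step 6 accepts only valid envelopes with $\Delta_U\le E_j$.

Since $\sum_iw_i=\Delta_L+\Delta_U\le2E_{j-2}$, we have $\sum_i\pi_i\le K+1$.

Write $v_i(b)=g_i(b)-L_i\in[0,w_i]$ and $V=\sum_iv_i$. For fixed $b$ we have $\mathbb E\hat V(b)=V(b)$. If $\pi_i<1$, then $v_i/\pi_i\le\lambda$. Pairwise independence gives

$$
\operatorname{Var}\hat V(b)=\sum_iv_i(b)^2\,\frac{1-\pi_i}{\pi_i}\le\lambda V(b).
$$

We have $V(b^*)=\Delta_L$. If step 1 does not end the round, then $V(-\infty)=\Delta_L+\Delta_U>\Delta_L+E_j$. By continuity there is $b'<b^*$ with $V(b')=\Delta_L+E_j$. By (6), the variance at both $b^*$ and $b'$ is at most $2\lambda E_{j-1}=4\rho E_j^2/K$. Chebyshev's inequality shows that, with probability at least $1-128\rho/K$,

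$$
\hat V(b^*)<\Delta_L+\tfrac14E_j\qquad\text{and}\qquad \hat V(b')>\Delta_L+\tfrac34E_j.
$$

On this event step 5 returns a point $b$, and monotonicity of $\hat V$ gives $b'<b<b^*$. Hence $\Delta_L\le V(b)\le\Delta_L+E_j$, which is the test in step 6. ∎

### A.3 Proof of Theorem 1

By induction and reflection, the hypothesis of Lemma 7 holds in every round. After round $P$ one slack is at most $E_P$, so (4) bounds the error by $2E_0\rho^{-x_P}$.

Since $\log(n/\eta)=O(\log n)$, an attempt makes at most $n+O(K\log n)$ queries and takes time $O(n+K\log n)$ in expectation. Attempts within a round are i.i.d. By Wald's identity, the expected total number of queries is at most

$$
P\cdot\frac{n+O(K\log n)}{1-128\rho/K}, \tag{7}
$$

and the expected time is at most a constant times (7).

Take $K=n/\log^2n$ and $\rho=n/\log^3n$. Then (7) is $(P+o(1))n$. Starting from $L=0$, $U=1$ and $E_0=n$ proves the first statement.

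For the second statement it suffices to build an envelope with $E_0=3h$, where $h=\lceil\log^2n\rceil$, using $o(n)$ queries and $O(n)$ time. Let $r_1\ge\dots\ge r_n$, so that $f_1\ge\dots\ge f_n$. Put $f_0=1$ and $f_i=0$ for $i>n$, and define

$$
f_i^-=f_{h\lceil i/h\rceil},\qquad f_i^+=f_{h\lceil i/h\rceil-h},\qquad G=h\sum_{j=1}^{\lfloor n/h\rfloor}f_{jh}.
$$

Then $f^-\le f\le f^+$, $\sum_if_i^-=G$ and $\sum_if_i^+\le G+h$. Also $G(+\infty)=0$ and $G(-\infty)>n-h$.

- If $k\le3h$, take $L=0$. Otherwise use Lemma 6 with $\eta=1/n$ and target $k-2h$ to find $b$ with $G(b)\in[k-3h,k-h]$. Then $\Psi(b)\le k$, so $L=f^-(b)\le f(b)\le p^*$ and $\Delta_L\le3h$.
- If $n-k\le3h$, take $U=1$. Otherwise use target $k+h$ to find $b$ with $G(b)\in[k,k+2h]$. Then $\Psi(b)\ge k$, so $U=f^+(b)\ge p^*$ and $\Delta_U\le3h$.

This takes $O((n/h)\log n)=o(n)$ queries and $O(n)$ time. ∎

## B Exact Solve for the Laplace Kernel

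We prove Theorem 2. Run Algorithm 1 from $L=0$, $U=1$, with $K=\lceil n^\theta\rceil$ and $\rho=K/256\ge n^{\theta/2}$.

**Storing the envelope.** Every envelope that occurs has the form $L=f(a_R)$, $U=f(a_L)$ with $-\infty\le a_L\le b^*\le a_R\le+\infty$. Indeed, clipping $f(b)$ to such an envelope is the same as clipping $b$ to $[a_L,a_R]$. We store only the two endpoints and recompute $L_i,U_i$ when needed. An attempt then takes $O(1)$ passes and $O(|S|+1)$ memory.

Put $P=\lceil6(C+2)/\theta\rceil$ and run $P+1$ rounds. By Lemma 7 and Wald's identity, the expected number of attempts is $O(1)$, the expected total sample size is $O(n^\theta)$, and the expected time is $O(n)$. Both final slacks are at most $E_P\le n^{-C-1}$, so

$$
\Psi(a_L)-\Psi(a_R)\le n^{-C}/8. \tag{8}
$$

**The middle set.** Let $M=\{i:a_L\le r_i\le a_R\}$ and $w=a_R-a_L$. We use a variant of the mass-transfer estimate of Antczak et al. (2026, Lemma 1). For $i\in M$,

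$$
f_i(a_L)-f_i(a_R)=\frac{1-e^{-(r_i-a_L)/t}}2+\frac{1-e^{-(a_R-r_i)/t}}2\ge\frac{1-e^{-w/t}}2\ge\frac{\min(1,w/t)}4.
$$

By (8), either $M$ is empty or $w\le tn^{-C}$. Hence all scores in $M$ lie within $tn^{-C}$ of $b^*$. One pass computes their minimum, maximum and number. If they are all equal, we store one value with its multiplicity. Otherwise we gather them in another pass. At most $m$ values are stored.

**The exact root.** On the bracket,

$$
\Psi(b)=n_R-\tfrac12S_Re^{b/t}+\tfrac12S_Le^{-b/t}+\sum_{i\in M}f_i(b),
$$

where $n_R=\#\{i:r_i>a_R\}$, $S_R=\sum_{r_i>a_R}e^{-r_i/t}$ and $S_L=\sum_{r_i<a_L}e^{r_i/t}$. One pass computes these three numbers.

Now apply breakpoint search. Find a median score $y$ of $M$ and evaluate $\Psi(y)$, in time $O(|M|)$. If $\Psi(y)\ge k$, then $b^*\ge y$, and we move the middle scores at most $y$ into $S_L$. Otherwise we move those at least $y$ into $n_R$ and $S_R$. The formula for $\Psi$ remains valid on the shortened bracket. Each step at least halves $|M|$, so the search takes time $O(n)$.

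When $M$ is empty, $X=e^{b^*/t}$ solves $n_R-S_RX/2+S_L/(2X)=k$. The left side is strictly decreasing for $X>0$. Thus $X$ is the unique positive root of

$$
S_RX^2-2(n_R-k)X-S_L=0. \qquad∎
$$

## C Proof of the Randomized Lower Bound

We first take $r=0$ and $t=1$, with one kernel per score, and write $z=-b$. The budget equation becomes $\sum_i\sigma_i(z)=k$.

We construct a random instance on which every deterministic algorithm with at most $(P+1-\gamma)n$ queries fails with probability $1-o(1)$, uniformly over algorithms. Averaging over the seed of a randomized algorithm then gives a fixed hard instance.

### C.1 The Random Instance

Put

$$
R=\lceil\log^2n\rceil,\qquad \Lambda=\log^3n,\qquad \Gamma=\log^8n,\qquad \delta_j=\frac{(n\Gamma)^{-x_j}}{\log n}\quad(-1\le j\le P).
$$

By (5), for $1\le j\le P$,

$$
\delta_j^2=\frac{\delta_{j-1}\delta_{j-2}}{n\Gamma},\qquad \delta_j\le\frac{\delta_{j-1}}2,\qquad (n\Gamma)^{-1/2}\le\frac{\delta_{j-1}}{\delta_{j-2}}\le1. \tag{9}
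$$

Let $\ell_j$ be the power of two in $(\delta_j/8,\delta_j/4]$, and let $N$ be the power of two in $[n^{P+1},2n^{P+1})$. Since $x_P\le P/2$, we have $N\ell_P/\Lambda\to\infty$. The *grid* is $N^{-1}\mathbb Z\cap[0,1]$.

For $0\le j\le P$, the *cells of level $j$* are the intervals $[a\ell_j/2,\,a\ell_j/2+\ell_j]\subseteq[0,1]$ with $a\in\mathbb Z$. Level $-1$ means level $0$. The middle halves of the cells of one level cover $[\ell_j/4,1-\ell_j/4]$, and their quarters have endpoints on the grid.

For each index $i$ and each cell $I$, draw $R$ *ramps*, all independently. A ramp is a uniformly chosen grid interval $[u,u+1/N]\subseteq I$. Its value at $z$ is $\varphi_u(z)=\min(1,\max(0,N(z-u)))$. On $[0,1]$ define

$$
H_i(z)=z+\sum_{I}\ \sum_{\text{ramps }u\text{ of }(i,I)}\frac{|I|}{\Lambda}\,\varphi_u(z),\qquad H=\sum_iH_i.
$$

Then $H_i(0)=0$ and $H_i(1)=1+\beta$, where $\beta\le2(P+1)R/\Lambda=o(1)$ is deterministic. Let $\sigma_i=H_i/(1+\beta)$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. This kernel is $N$-Lipschitz, hence $(P+2)$-regular.

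Draw $k$ uniformly from $(0,n)$, independently of the ramps. Let $\tau$ solve $H(\tau)=(1+\beta)k$, so that $p_i^*=\sigma_i(\tau)$.

**Lemma 8 (Typical instances).** *With probability $1-o(1)$, both of the following hold.*

- *(G1) For every $i$ and every cell $I$, each of the two outer quarters of $I$ contains a ramp of $(i,I)$.*
- *(G2) We have $\tau\in[\delta_0,1-\delta_0]$, and $|H(z)-H(\tau)|\le2n|z-\tau|$ for all $z\in[0,1]$.*

*Proof.* There are $n^{O(1)}$ pairs $(i,I)$, and each violates (G1) with probability at most $2(3/4)^R=n^{-\omega(1)}$.

For (G2), fix the ramps and write $dH=n\,dz+d\mu$. The measure $\mu$ has total mass $\beta n$. Let $Z$ be the set of endpoints of intervals $J$ with $\mu(J)>n|J|$. The Hardy–Littlewood weak-type inequality says that the union of all such intervals has length at most $3\mu(\mathbb R)/n$. Thus $|Z|\le3\beta$.

The law of $\tau$ is $dH/(n(1+\beta))$, which gives any set probability at most its length plus $\beta$. So (G2) fails with probability at most $4\beta+2\delta_0=o(1)$. ∎

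### C.2 What the Queries Reveal

We strengthen the oracle. On a query $(i,z)$ it reports, for every ramp of kernel $i$, whether $z<u$ or $z>u+1/N$. If neither holds, it reveals $u$. These answers determine $\sigma_i(z)$ and its right derivative.

A *transcript* consists of $k$ and the answers so far. For fixed $k$, the event that a deterministic algorithm produces a given transcript is an intersection of conditions on single ramps. Hence, **given the transcript, the ramps are independent, and each is uniform on its consistent positions.** A query outside a cell imposes no condition on the ramps of that cell.

Call a ramp *$q$-open at $z$* if, given the transcript, each of the events $\varphi_u(z)=0$ and $\varphi_u(z)=1$ has probability at least $q$. Put $q_j=\delta_{j-1}/(4\delta_{j-2})\le1/4$.

**Lemma 9 (An open ramp).** *Assume (G1). Let $1\le j\le P$ and $z\in[\delta_0/2,1-\delta_0/2]$. Suppose that kernel $i$ has received fewer than $j$ queries, and that its $s$-th query is at distance at least $\delta_s/2$ from $z$ for every $s$. Then kernel $i$ has a ramp that is $q_j$-open at $z$.*

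*Proof.* Take a cell $I$ of level $j-2$ with $z$ in its middle half. A query numbered $s\le j-2$ is at distance at least $\delta_{j-2}/2>|I|$ from $z$, so it lies outside $I$. If no query to kernel $i$ lies in $I$, then every ramp of $(i,I)$ is $\frac14$-open at $z$.

Otherwise exactly one query $y$ lies in $I$, and $|y-z|\ge\delta_{j-1}/2$. By symmetry assume $y<z$. By (G1), some ramp of $(i,I)$ lies in the rightmost quarter, so the oracle reported $y<u$ for it. Given the transcript, this ramp is uniform on the positions in $I$ with $u>y$.

There are at most $N|I|$ such positions. They include the $N|I|/4$ positions in the rightmost quarter, where $\varphi_u(z)=0$. They also include at least $N(z-y)-2\ge N(z-y)/2$ positions with $\varphi_u(z)=1$. The latter event therefore has probability at least $\delta_{j-1}/(4|I|)\ge q_j$. ∎

The next lemma is an elementary case of the Kolmogorov–Rogozin inequality.

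**Lemma 10 (Anti-concentration).** *Let $Y,X_1,\dots,X_m$ be independent, and let each $X_i$ take each of the values $0$ and $1$ with probability at least $q$. For $h>0$ and any interval $J$,*

$$
\Pr\Big(Y+h\sum_iX_i\in J\Big)\le\frac{1+|J|/h}{\sqrt{qm}}+e^{-qm/4}.
$$

*Proof.* Write the law of $X_i$ as a mixture in which a fair bit has weight $2q$. By the Chernoff bound, at least $qm$ fair bits are selected, except with probability $e^{-qm/4}$. Condition on everything except the values of those bits. Their sum takes each value with probability at most $1/\sqrt{qm}$, and at most $1+|J|/h$ of its values lead to $J$. ∎

### C.3 Few Queries Land Near the Root

Let $B_j$ be the number of kernels whose $j$-th query exists and lies at distance less than $\delta_j$ from $\tau$.

**Lemma 11 (Limited progress).** *For $1\le j\le P$, the ratio $B_j/n$ tends to $0$ in probability, uniformly over algorithms.*

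*Proof.* We use induction on $j$. Fix $\zeta\in(0,1)$. Call a $j$-th query, made at a point $z$, *blind* if just before it at least $\zeta n$ kernels have a ramp that is $q_j$-open at $z$. Blindness is determined by the preceding transcript. Call the query a *hit* if $|H(z)-(1+\beta)k|\le2n\delta_j$. In the definition of blindness we count only ramps of level $j-2$, which is the level that Lemma 9 supplies.

*Blind queries rarely hit.* Condition on the transcript preceding a blind query. Apply Lemma 10 to $H(z)$, with $m=\lceil\zeta n\rceil$ open ramps, $q=q_j$, $|J|=4n\delta_j$ and $h=\ell_{j-2}/\Lambda\ge\delta_{j-2}/(8\Lambda)$. By (9), $qm\to\infty$ and

$$
\frac{|J|}{h\sqrt{qm}}\le64\Lambda\,\delta_j\sqrt{\frac{n}{\zeta\,\delta_{j-1}\delta_{j-2}}}=\frac{64\Lambda}{\sqrt{\zeta\Gamma}}=o(1).
$$

So the conditional probability of a hit is $o(1)$, uniformly over transcripts. There are at most $n$ queries that are $j$-th for their kernel. The expected number of blind hits is therefore $o(n)$, and with probability $1-o(1)$ there are at most $\zeta n$ of them.

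*Most queries near the root are blind hits.* Assume (G1), (G2) and $B_1+\dots+B_{j-1}\le\zeta n$. By Lemma 8 and the induction hypothesis, these hold with probability $1-o(1)$.

Each $j$-th query lowers by one the number of kernels with fewer than $j$ queries. Hence all but at most $2\zeta n$ of the $j$-th queries are made while this number is at least $2\zeta n$. Consider such a query at a point $z$ with $|z-\tau|<\delta_j$. It is a hit by (G2).

Among the kernels with fewer than $j$ queries at that moment, at least $\zeta n$ are counted in none of $B_1,\dots,B_{j-1}$. For each of these, the $s$-th query is at distance at least $\delta_s-\delta_j\ge\delta_s/2$ from $z$. Also $z\in[\delta_0/2,1-\delta_0/2]$. By Lemma 9 the query is blind.

Thus $B_j\le3\zeta n$ with probability $1-o(1)$. Since $\zeta$ was arbitrary, the claim follows. ∎

### C.4 The Error of the Output

Put $\gamma'=\gamma/(2P+2)$. Call a grid point $z\in[\delta_0/2,1-\delta_0/2]$ *unexplored* if at least $\gamma'n$ kernels have no query at distance less than $\delta_P/2$ from $z$. The final transcript determines both the unexplored points and the output $p$.

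Fix the transcript and an unexplored point $z$. Let $I$ be a cell of level $P$ with $z$ in its middle half. At least $\gamma'n$ kernels have no query in $I$. Choose one ramp of $I$ for each of them, and condition on all other ramps. The chosen ramps are independent and $\frac14$-open at $z$.

Switching such a ramp from $0$ to $1$ changes $\sigma_i(z)$ by at least $\ell_P/(2\Lambda)$. So for these kernels the events $|p_i-\sigma_i(z)|\ge\ell_P/(4\Lambda)$ are independent, and each has probability at least $1/4$. By the Chernoff bound,

$$
\sum_i|p_i-\sigma_i(z)|\ge\frac{\gamma'n\ell_P}{32\Lambda} \tag{10}
$$

except with probability $e^{-\gamma'n/32}$. There are $N+1=n^{O(1)}$ grid points. Hence, with probability $1-o(1)$, inequality (10) holds at every unexplored point.

The algorithm makes at most $(P+1-\gamma)n$ queries, so at least $2\gamma'n$ kernels receive at most $P$ queries. By Lemma 11, with probability $1-o(1)$, at least $\gamma'n$ of these have no query at distance less than $\delta_P$ from $\tau$. Under (G2), the grid point $z$ nearest to $\tau$ is then unexplored, and

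$$
\sum_i|\sigma_i(z)-p_i^*|\le|H(z)-H(\tau)|\le n/N=o(n\ell_P/\Lambda).
$$

Together with (10), this gives, with probability $1-o(1)$,

$$
\|p-p^*\|_1=\Omega(n\ell_P/\Lambda)=\Omega\big(n^{1-x_P}(\log n)^{-4-8x_P}\big).
$$

This proves the first statement of Theorem 3. The argument allows any output $p\in\mathbb R^n$.

### C.5 Passing to a Shared Kernel

Given kernels $\sigma_i$ supported on $[0,1]$ and a budget $k$, define

$$
\sigma(u)=\frac1n\sum_{i=1}^n\sigma_i(u-i+1),\qquad r_i=i-1,\qquad t=1,\qquad k'=\frac{n-1}2+\frac kn. \tag{11}
$$

For $z\in[0,1]$ we have $\sigma(r_i+z)=(i-1+\sigma_i(z))/n$. The exact mask of this instance therefore has coordinates $(i-1+p_i^*)/n$. An output with error $\varepsilon$ yields an output with error $n\varepsilon$ for the original instance.

A query to $\sigma$, including its right derivative, is answered by at most one query to one $\sigma_i$. The order of the scores is known. Finally, $\sigma$ is $N$-Lipschitz and supported on $[0,n]$, so it is $(P+2)$-regular. This completes the proof of Theorem 3. ∎

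## D Proof of the Deterministic Lower Bound

We use an adversary argument, first with one kernel per score. Take $r=0$, $t=1$, $k=n/2$ and $m=\lfloor n/4\rfloor$. The adversary maintains kernels on $[0,1]$ with densities in $[\frac12,\frac32]$ and an open interval $I=(\tau-\ell,\tau+\ell)$. At the start of each phase:

1. the kernels agree with all answers given, and $\sum_i\sigma_i(\tau)=k$;
2. every kernel has slope $1$ on $I$;
3. at most $m$ past queries lie in $I$.

Initially $\sigma_i(z)=z$ and $I=(0,1)$. In a phase, the next $m$ queries are answered from the current kernels. Throughout the phase at most $2m\le n/2$ queries lie in $I$, so there is a set $F$ of $\lceil n/2\rceil$ kernels with no query in $I$.

Let $W$ be the trapezoid that vanishes outside $I$, equals $n\ell/(8|F|)\le\ell/4$ on the middle half of $I$, and is linear in between. Its slopes are at most $1/2$ in absolute value. Subtracting $W$ from each kernel in $F$ moves the root to $\tau+\ell/8$, and adding it moves the root to $\tau-\ell/8$. Both modifications preserve all answers and the density bounds.

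At the end of the phase, one of the disjoint intervals $(\tau,\tau+\ell/4)$ and $(\tau-\ell/4,\tau)$ contains at most $m$ queries. The adversary adopts that interval and the modification whose root is its midpoint. The three conditions then hold again, with $\ell/8$ in place of $\ell$.

When the algorithm stops, at most $Q/m$ phases are complete, so $\ell\ge\frac12\,8^{-Q/m}$. Both modifications are still consistent with the answers. Their exact masks differ by $\ell/4$ in each of the $\lfloor n/2\rfloor\ge n/3$ coordinates outside $F$. On one of the two instances the error is therefore at least $n\ell/24\ge\frac n{48}\,8^{-Q/m}$.

Reduction (11) divides this bound by $n$. The resulting shared kernel is supported on $[0,n]$ and has density at most $1$, so it is $1$-regular. This proves Proposition 5. ∎
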